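\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{A Counting Proof for the Equilibrium of the Power Allocation
Game with Selfish Channel State Reporting}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A base station that allocates power for energy efficiency depends on
channel reports, which its users can distort. M\'eriaux, Valentin,
Lasaulce and Kieffer found that the resulting game has a unique Nash
equilibrium, at which all users send the same report and share the
power equally. We give a simpler proof of this theorem under the
assumptions implicit in it: there are at least two users, their
channel gains are nonzero, and the equilibrium report is admissible.
The six cases of the original proof are replaced by one counting
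rule, applied twice. The argument is self-contained and closes two
gaps in the original case analysis. Under the same assumptions, we
also show that randomized reports create no further equilibrium.
\end{abstract}

\begin{IEEEkeywords}
Energy Efficiency, Power Allocation, Feedback, Nash Equilibrium,
Divide-the-Dollar
\end{IEEEkeywords}

\section{Introduction}
To save energy, a base station can adapt its transmit power to the
channel of each mobile user. It learns these channels from the
Channel State Information (CSI) that the users feed back. A user,
however, does not pay for downlink power. If it cares only about its
own Signal-to-Noise Ratio (SNR), it will send whichever report brings
it the most power.

M\'eriaux, Valentin, Lasaulce and Kieffer \cite{MVLK} modeled this
situation as a game among $K$ users who compete for $P$ Watts. Their
main result \cite[Prop.~1]{MVLK} states that the game has exactly one
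Nash equilibrium, and that every user receives $P/K$ there. Their
proof follows the allocation algorithm through two kinds of deviation
for existence and four kinds of profile for uniqueness.

In this paper, we show that counting users is enough. A report
amounts to a demand for power, and small demands are served first.
Hence a demand of $P/K$ is always met, and a demand of up to
$P/(K-1)$ is met as soon as one other user asks for more. The first
fact gives existence and fixes the equilibrium powers. The second
fixes the reports.

\subsection{Contributions}
We assume $K\ge2$ and nonzero channel gains, and we call $g^*$ the
report that demands $P/K$.
\begin{enumerate}
\item When $g^*$ is admissible, we prove the whole of
\cite[Prop.~1]{MVLK} without classifying profiles or deviations. The
proof uses no lemma of \cite{MVLK} and no outside theorem.
\item We add two complements, which that proof does not need. If
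$g^*$ is not admissible, we determine all pure equilibria. If it is,
we extend uniqueness to mixed and coarse correlated equilibria.
\end{enumerate}

\subsection{Paper Structure}
Sec.~\ref{sec:rel} discusses earlier work. Sec.~\ref{sec:model}
recalls the model, and Sec.~\ref{sec:alloc} gives the allocation
algorithm with its counting rule. The new proof is in
Sec.~\ref{sec:nash}, followed by the two complements.
Sec.~\ref{sec:num} compares the old and new arguments on small
examples.

\section{Related Work and Novelty}\label{sec:rel}
Two lines of research are relevant. The first is wireless resource
allocation. The measure of energy efficiency used here is due to
Goodman and Mandayam \cite{GM}, and its outage-based form follows
Belmega and Lasaulce \cite{BL}. Kavitha et al.\ \cite{KAES} studied
scheduling when mobiles misreport their channels. The game, the
algorithm and the theorem treated below all belong to \cite{MVLK}.

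The second line concerns demand games. Once reports are read as
demands, the game of \cite{MVLK} is a continuous version of the
divide-the-dollar game DD1 of Brams and Taylor \cite{BT}, which pays
the lowest bidders first. They work with discrete bids and reach
equal division by iterated elimination of weakly dominated
strategies. Rachmilevitch \cite{R17} studies variants of DD1 and the
difference between discrete and continuous bids. In \cite{R22}, he
relates the existence of equilibria in two-player demand games to the
ability of each player to secure the egalitarian payoff. Ashlagi,
Karag\"ozo\u{g}lu and Klaus \cite{AKK} obtain equal division for
rules that never penalize larger claims, which is not the case here.
Recently, Lee \cite{Lee} analyzed a Bayesian game in which the
smallest requests are served first, each in full or not at all. For
two players, he uses the facts that half of the resource is a safe
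request and that larger requests invite undercutting.

Securing an equal share and undercutting a rival are thus known
ideas, and we claim neither. Our contribution is to obtain both from
one counting rule, and so to reduce the proof of
\cite[Prop.~1]{MVLK} to a few lines. Our point of comparison is the
argument in \cite{MVLK}, the only earlier proof of that statement
known to us.

\section{System Model}\label{sec:model}
\subsection{Wireless Scenario}
A base station with power budget $P>0$ serves the users
$\mathcal K=\{1,\dots,K\}$ on separate subbands. With power $p$,
channel gain $g$ and noise variance $\sigma^2>0$, the SNR is
$\gamma(p,g)=pg/\sigma^2$. The true gain of user $k$ is $|h_k|^2$. We
assume throughout that $|h_k|^2>0$, which holds with probability one
under the Rayleigh fading of \cite{MVLK}. The base station sees only
a reported gain $g_k\in[0,G]$, where $G>0$.

\subsection{Energy-Efficient Utility}
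The packet success rate is $f(\gamma)=\exp(-a/\gamma)$ with $a>0$. Up
to a constant factor, the energy efficiency of a link is
$f(\gamma(p,g))/p$. For $g>0$, its logarithmic derivative in $p$ is
$(a\sigma^2/g-p)/p^2$, so its unique maximizer on $(0,P]$ is
\begin{equation}\label{eq:demand}
p^*(g)=\min\Bigl\{\frac{a\sigma^2}{g},\,P\Bigr\}.
\end{equation}
At $g=0$, this formula is read as $p^*(0)=P$. We call $x_k=p^*(g_k)$
the \emph{demand} of user $k$. It is the ``individual optimal power''
of \cite{MVLK}.

\section{Energy-Efficient Power Allocation}\label{sec:alloc}
\subsection{Algorithm}
Algorithm~1 of \cite{MVLK} groups the users with equal demands and
visits the groups in order of increasing demand. If the remaining
budget covers the demands of a group, they are met in full.
Otherwise, the group shares the remaining budget equally and later
groups get nothing. (When the budget covers a group exactly, the two
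prescriptions agree.) We write $\tilde p_k$ for the power given to
user $k$. By construction,
\begin{equation}\label{eq:feas}
\tilde p_k\le x_k\quad\text{for all }k,
\qquad\sum_{k\in\mathcal K}\tilde p_k\le P.
\end{equation}

\subsection{Counting Rule}
Besides (\ref{eq:feas}), the main proof needs a single property of
the algorithm.

\begin{lemma}\label{lem:count}
If at most $n$ users, $k$ included, demand $x_k$ or less, and if
$x_k\le P/n$, then $\tilde p_k=x_k$.
\end{lemma}
\begin{IEEEproof}
The group of $k$ and the groups before it demand at most $nx_k\le P$
in total, so they are served in full.
\end{IEEEproof}

\section{Selfish Channel State Reporting}\label{sec:game}
\subsection{Definition of the Game}
\begin{definition}
In the channel feedback game $\mathcal G$, each user $k\in\mathcal K$
chooses a report $g_k\in[0,G]$ and obtains the utility
\begin{equation}
u_k(\mathbf g)=\frac{\tilde p_k(\mathbf g)\,|h_k|^2}{\sigma^2},
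\qquad \mathbf g=(g_1,\dots,g_K).
\end{equation}
\end{definition}

\begin{definition}
A profile $\mathbf g$ is a Nash equilibrium if no user can strictly
increase its utility by changing only its own report.
\end{definition}

Since $u_k$ is a positive multiple of $\tilde p_k$, each user simply
maximizes its power.

\subsection{Characterization of the Nash Equilibrium}\label{sec:nash}
Put $g^*=Ka\sigma^2/P$.

\begin{proposition}[M\'eriaux et al.]\label{prop:main}
Let $K\ge2$ and $G\ge g^*$. Then $\mathbf g^*=(g^*,\dots,g^*)$ is the
only Nash equilibrium of $\mathcal G$. For every user $k$,
\begin{equation}\label{eq:values}
\tilde p_k(\mathbf g^*)=p^*(g^*)=\frac PK,
\qquad u_k(\mathbf g^*)=\frac{P|h_k|^2}{K\sigma^2}.
\end{equation}
\end{proposition}

The two hypotheses are left implicit in \cite{MVLK}, and the
statement fails without either. If $G<g^*$, then $g^*$ is not an
admissible report. If $K=1$, then every admissible report $g\le g^*$
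obtains the whole budget and is an equilibrium.

\begin{IEEEproof}
By (\ref{eq:demand}), every demand in $[P/K,P]$ comes from an
admissible report, and the demand $P/K<P$ comes from $g^*$ alone. By
Lemma~\ref{lem:count} with $n=K$, a user who demands $P/K$ receives
it, whatever the others do. This gives (\ref{eq:values}).

\emph{Existence.} If one user deviates from $\mathbf g^*$, the others
still receive $P/K$ each, which leaves it at most $P/K$.

\emph{Uniqueness.} At an equilibrium, each user receives at least
$P/K$, since it could demand that amount. By (\ref{eq:feas}), each
therefore receives exactly $P/K$ and demands at least $P/K$. Suppose
that $x_i>P/K$ for some $i$. Let another user switch to a demand $y$
with
\begin{equation}\label{eq:y}
\frac PK<y<\min\Bigl\{x_i,\frac{P}{K-1}\Bigr\}.
\end{equation}
As user $i$ demands more than $y$, Lemma~\ref{lem:count} applies with
$n=K-1$. The deviating user receives $y>P/K$, a contradiction. So all
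demands equal $P/K$, and all reports equal $g^*$.
\end{IEEEproof}

The proof never asks whether the total demand exceeds the budget, and
it never computes the share of a partly served user. It therefore
holds for every allocation rule that satisfies (\ref{eq:feas}) and
Lemma~\ref{lem:count}. For instance, ties may be broken in a fixed
order, and a demand that cannot be met in full may be refused.

\subsection{Restricted and Randomized Reports}
We first treat the values of $G$ for which $g^*$ is not admissible.

\begin{proposition}
Let $K\ge2$. If $a\sigma^2/P<G<g^*$, then $(G,\dots,G)$ is the only
Nash equilibrium. If $G\le a\sigma^2/P$, then every profile is a Nash
equilibrium. In both cases, each user receives $P/K$ at equilibrium.
\end{proposition}
\begin{IEEEproof}
In the second case, every report demands $P$, so each user always
receives $P/K$.

In the first case, the smallest available demand is
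$m=a\sigma^2/G\in(P/K,P)$, and it comes from the report $G$ alone. If
$t\ge1$ users demand $m$, each of them receives $\min\{m,P/t\}$. This
equals $P/K$ for $t=K$ and exceeds $P/K$ for $t<K$. As before, it
follows that $(G,\dots,G)$ is an equilibrium and that every
equilibrium gives each user exactly $P/K$. If some user demanded more
than $m$ at an equilibrium, any other user would obtain more than
$P/K$ by demanding $m$, a contradiction.
\end{IEEEproof}

Next, let the profile of reports be random. Its distribution is a
\emph{coarse correlated equilibrium} if no user can increase its
expected utility by replacing its report with a constant one. Mixed
Nash equilibria and correlated equilibria are special cases.

\begin{proposition}
Let $K\ge2$ and $G\ge g^*$. In every coarse correlated equilibrium,
$\mathbf g=\mathbf g^*$ almost surely.
\end{proposition}
\begin{IEEEproof}
Write $s=P/K$. Each user can secure $s$, so
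$\mathbb E[\tilde p_k]=s$ for all $k$ by (\ref{eq:feas}). Fix users
$i\ne j$. Let $j$ switch to the constant demand $y=s+\varepsilon$,
where $\varepsilon>0$ and $y\le P/(K-1)$, and let $q$ be the power it
then receives. Let $B_\varepsilon$ be the event that some user other
than $j$ has a demand in $(s,y]$.

If $x_i>y$, then $q=y$ by Lemma~\ref{lem:count}. Whenever $q<y$, the
whole budget goes to users who demand at most $y$. Hence
$q\ge P-(K-1)y=s-(K-1)\varepsilon$ always, and $q\ge P-(K-1)s=s$
outside $B_\varepsilon$. The equilibrium condition gives
\begin{equation*}
0\ge\frac{\mathbb E[q]-s}{\varepsilon}
\ge\Pr(x_i>s+\varepsilon)-(K-1)\Pr(B_\varepsilon).
\end{equation*}
As $\varepsilon\downarrow0$, the events $B_\varepsilon$ decrease to
the empty set, so $\Pr(x_i>s)=0$. Since
$\mathbb E[x_i]\ge\mathbb E[\tilde p_i]=s$, we get $x_i=s$, and thus
$g_i=g^*$, almost surely.
\end{IEEEproof}

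\section{Numerical Examples}\label{sec:num}
Table~\ref{tab:ex} lists three profiles for $K=2$ and $P=1$~W. In
each, user~1 gains by one of the two deviations used in the proof of
Proposition~\ref{prop:main}.

\begin{table}[ht]
\centering
\caption{Profitable deviations of user 1 (in Watts)}
\label{tab:ex}
\begin{tabular}{cccc}
\hline
Demands & Powers & New demand & New power\\
\hline
$(0.4,\,0.6)$ & $(0.4,\,0.6)$ & $0.5$ & $0.5$\\
$(0.8,\,0.6)$ & $(0.4,\,0.6)$ & $0.5$ & $0.5$\\
$(0.5,\,0.8)$ & $(0.5,\,0.5)$ & $0.6$ & $0.6$\\
\hline
\end{tabular}
\end{table}

The first two rows show the gaps in the uniqueness argument of
\cite{MVLK}. Its four cases assume that the total demand is either
below or above $P$, so none of them covers the first row. The second
row falls under its third case, in which the user with less power is
to lower its report slightly. Here this raises the demand of user~1
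and leaves its power at $0.4$~W. Demanding $P/K$ settles both rows.
The last row illustrates the deviation (\ref{eq:y}).

Inequality (\ref{eq:y}) also shows where the continuum of reports
matters. If demands were restricted to multiples of $0.01$~W, there
would be no room for $y$ below $x_i=0.51$. Indeed, $(0.51,0.51)$
would then be an equilibrium alongside $(0.5,0.5)$, as in the
discrete game of \cite{BT}.

\section{Conclusion}
For at least two users with nonzero gains, and with $g^*$ admissible,
the equilibrium theorem of M\'eriaux et al.\ follows from the fact
that $n$ demands of at most $P/n$ fit into the budget. Taking $n=K$
yields existence and equal powers, and taking $n=K-1$ yields
uniqueness. Under the same assumptions, the equilibrium remains
unique when reports are randomized.

Like the original theorem, these results concern the algorithm of
\cite{MVLK}, which need not maximize the energy efficiency of the
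cell exactly. A natural next step is to study the reporting game for
an exactly optimal allocation.

\begin{thebibliography}{9}
\bibitem{MVLK}
F.~M\'eriaux, S.~Valentin, S.~Lasaulce, and M.~Kieffer, ``An
energy-efficient power allocation game with selfish channel state
reporting in cellular networks,'' arXiv:1209.4218, 2012.

\bibitem{GM}
D.~Goodman and N.~Mandayam, ``Power control for wireless data,''
\emph{IEEE Personal Commun.}, vol.~7, no.~2, pp.~48--54, 2000.

\bibitem{BL}
E.~V.~Belmega and S.~Lasaulce, ``Energy-efficient precoding for
multiple-antenna terminals,'' \emph{IEEE Trans. Signal Process.},
vol.~59, no.~1, pp.~329--340, 2011.

\bibitem{KAES}
V.~Kavitha, E.~Altman, R.~El-Azouzi, and R.~Sundaresan,
``Opportunistic scheduling in cellular systems in the presence of
noncooperative mobiles,'' \emph{IEEE Trans. Inf. Theory}, vol.~58,
no.~3, pp.~1757--1773, 2012.

\bibitem{BT}
S.~J.~Brams and A.~D.~Taylor, ``Divide the dollar: Three solutions
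and extensions,'' \emph{Theory and Decision}, vol.~37, pp.~211--231,
1994.

\bibitem{R17}
S.~Rachmilevitch, ``Punishing greediness in divide-the-dollar
games,'' \emph{Theory and Decision}, vol.~82, no.~3, pp.~341--351,
2017.

\bibitem{R22}
S.~Rachmilevitch, ``Reasonable Nash demand games,'' \emph{Theory and
Decision}, vol.~93, no.~2, pp.~319--330, 2022.

\bibitem{AKK}
I.~Ashlagi, E.~Karag\"ozo\u{g}lu, and B.~Klaus, ``A non-cooperative
support for equal division in estate division problems,''
\emph{Math. Social Sci.}, vol.~63, no.~3, pp.~228--233, 2012.

\bibitem{Lee}
D.-S.~Lee, ``A resource allocation game and its equilibrium
strategies,'' arXiv:2605.09988, 2026.
\end{thebibliography}

\end{document}
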